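\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of fixed-time cluster synchronization via pinning control, with corrected constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chen (arXiv:1509.03350) stated a criterion and a settling time for fixed-time cluster synchronization. Their networks have QUAD node dynamics, symmetric couplings with exponents $0<p<1<q$, and one pinned node in each cluster. The criterion is false as printed: a network of ten nodes satisfies it and does not synchronize. This paper gives a short, self-contained proof of a corrected criterion for the same networks, in which only the constants attached to $q$ change. The proof follows the cluster with the largest mean-square error and treats both exponents at once. The result implies what the original argument yields once its two faulty estimates are repaired. It also implies the printed theorem with a single counting constant replaced by $nM^3$, where $n$ is the state dimension and $M$ is the largest cluster size; the exponent $3$ cannot be lowered. For one cluster, our counting constant is less than twice the printed one, and whether the printed one suffices is left open. The master-slave case is recovered without change.
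\end{abstract}

\section{Introduction}
A network of $N$ coupled systems under control can be written as
\begin{align*}
\dot x_i(t)=f(x_i(t))+G_i(t,x_1(t),\cdots,x_N(t)),\qquad i=1,\cdots,N,
\end{align*}
where $x_i\in R^n$, $f$ is the dynamics of an isolated node, and $G_i$ collects the coupling and the control. In cluster synchronization the nodes are split into groups, and each group has to follow its own trajectory. In pinning control only a few nodes receive that trajectory. With linear coupling, one controller can pin a connected network \cite{CLL07}, and pinning can also produce clusters \cite{WZC09}. The convergence is then asymptotic.

\emph{(From finite time to fixed time)} Exact convergence in finite time follows from an inequality $\dot V\le-cV^{\tau}$ with $0<\tau<1$ \cite{BB00}. Wang and Xiao \cite{WX10} obtained it for consensus protocols of the type
\begin{align*}
\dot x_i=\sum_j a_{ij}\,\mathrm{sign}(x_j-x_i)|x_j-x_i|^p,\qquad 0<p<1,
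\end{align*}
by passing to the Laplacian with weights $a_{ij}^{2/(1+p)}$. Polyakov \cite{P12} showed that a second, superlinear term makes the time bounded over all initial values. Lu, Liu and Chen \cite{LLC16} described this through the integral $\int_0^\infty dv/\mu(v)$ associated with $\dot V\le-\mu(V)$.

Liu and Chen \cite{LC15} combined these ideas in a pinning protocol for clusters. Their Theorem 1 gives explicit conditions on the gains and an explicit settling time. The later article \cite{LC18} treats the same problem. We have not examined its text, and our comments on errors concern \cite{LC15} only. Other fixed-time protocols for pinned or clustered networks appear in \cite{SLS19,JQCL21}.

\emph{(Sum or maximum)} The proof in \cite{LC15}, the only one we know, differentiates the total squared error. It splits the derivative into seven terms and bounds them in five estimates, with the help of five lemmas. The links between clusters are the laborious part. They produce multiple sums over pairs of clusters and pairs of nodes, which are separated by Young's inequality and then recounted.

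We follow only the cluster with the largest mean-square error. The input from any other cluster is then bounded by the triangle inequality, and those multiple sums never arise. Two estimates remain, and each is done once for both exponents.

Taking a maximum of rescaled Lyapunov functions is a standard device of small-gain theory \cite{JMW96,DRW10}. Tang, Krstic and Poveda \cite{TKP25} used it for the fixed-time stability of two interconnected systems. Our estimate inside a cluster follows \cite{WX10,LC15}, and our last integration follows \cite{P12,LLC16}. What we add is the scaling by cluster size, which gives explicit constants, and the counterexamples. No result of these papers is assumed.

\textbf{Theorem 1 of \cite{LC15} is false as printed, so no proof can keep all of its constants. We keep its networks, its assumptions on $f$, its condition for the exponent $p$ and the form of its settling time, and we correct the constants for the exponent $q$.}

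Section \ref{pre} contains the one lemma we need and the model. Section \ref{res} proves the corrected theorem and compares it with the printed one. Section \ref{exa} gives the counterexamples, and Section \ref{con} lists what remains open.

\section{Preliminaries}\label{pre}
Throughout, $\|\cdot\|$ is the Euclidean norm. For $\theta>0$, the vector $\sig^\theta(y)$ has components $\mathrm{sign}(y^l)|y^l|^\theta$. The following comparison is classical \cite{HLP52}.

\begin{lemma}\label{pow}
For $z\in R^d$ and $\tau>0$,
\begin{align*}
\min\{1,d^{1-\tau}\}\|z\|^{2\tau}\le\sum_{\nu=1}^d|z_\nu|^{2\tau}\le\max\{1,d^{1-\tau}\}\|z\|^{2\tau}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
By homogeneity we may assume that the numbers $t_\nu=z_\nu^2$ sum to $1$. If $\tau\le1$, then $t_\nu^\tau\ge t_\nu$, and concavity gives $d^{-1}\sum t_\nu^\tau\le d^{-\tau}$. If $\tau\ge1$, both inequalities are reversed.
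\end{IEEEproof}

The nodes are partitioned into clusters $\C_1,\cdots,\C_m$ of sizes $N_1,\cdots,N_m$, and $M=\max_kN_k$. Cluster $\C_k$ has one pinned node $\pi_k$ and a target $s_k(t)$, $t\ge0$, with $\dot s_k=f(s_k)$. Different clusters have different targets. The function $f$ satisfies the QUAD condition
\begin{align}\label{quad}
(x-y)^T(f(x)-f(y))\le\delta\|x-y\|^2,\qquad x,y\in R^n,
\end{align}
for some $\delta\ge0$. We take $f$ continuous, which serves only to ensure that solutions exist and can be continued while bounded. Uniqueness is not needed.

\begin{definition}(See \cite{LC15})
A symmetric $N\times N$ matrix, divided into blocks by the clusters, is of class $A4$ if every block has zero row sums, and every diagonal block is irreducible with nonnegative off-diagonal entries.
\end{definition}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be of class $A4$, let $\alpha,\beta,\epsilon_1,\epsilon_2>0$, and let $0<p<1<q$. The protocol has two layers of the same shape. To handle them together, we let
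\begin{align*}
(\theta,c_{ij},g,\epsilon)\quad\text{stand for}\quad(p,a_{ij},\alpha,\epsilon_1)\quad\text{or}\quad(q,b_{ij},\beta,\epsilon_2).
\end{align*}
For $i\in\C_k$, the inputs from inside and from outside the cluster are
\begin{align*}
u_{i,\theta}&=g\sum_{j\in\C_k}c_{ij}\,\sig^\theta(x_j-x_i)-\chi_i\epsilon\,\sig^\theta(x_i-s_k),\\
v_{i,\theta}&=\sum_{h\ne k}\sig^\theta\bigg(\sum_{j\in\C_h}c_{ij}(x_j-x_i)\bigg),
\end{align*}
where $\chi_i=1$ for pinned nodes and $\chi_i=0$ otherwise. The network of \cite{LC15} is
\begin{align}\label{net}
\dot x_i=f(x_i)+\sum_{\theta\in\{p,q\}}(u_{i,\theta}+v_{i,\theta}),\qquad i=1,\cdots,N.
\end{align}

\begin{definition}
The network achieves \emph{fixed-time cluster synchronization} with settling time $T$ if every solution extends to $[0,\infty)$ and satisfies $x_i(t)=s_k(t)$ for all $k$, all $i\in\C_k$ and all $t\ge T$.
\end{definition}

\section{Main results}\label{res}
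\subsection{Cluster synchronization}
For $i\in\C_k$ let $e_i=x_i-s_k$. Inside a cluster, $x_j-x_i=e_j-e_i$. Between clusters, the zero row sums give $\sum_{j\in\C_h}c_{ij}(x_j-x_i)=\sum_{j\in\C_h}c_{ij}e_j$. Hence
\begin{align}
\dot e_i&=f(x_i)-f(s_k)+\sum_{\theta\in\{p,q\}}(u_{i,\theta}+v_{i,\theta}),\label{err}\\
u_{i,\theta}&=g\sum_{j\in\C_k}c_{ij}\,\sig^\theta(e_j-e_i)-\chi_i\epsilon\,\sig^\theta(e_i),\qquad
v_{i,\theta}=\sum_{h\ne k}\sig^\theta\bigg(\sum_{j\in\C_h}c_{ij}e_j\bigg).\nonumber
\end{align}

We now recall the constants of \cite{LC15}. For each layer, let $\rho$ be the largest number such that
\begin{align}\label{form}
\sum_{i,j\in\C_k,\ i\ne j}c_{ij}^{\frac2{1+\theta}}(\xi_i-\xi_j)^2+\Big(\frac{2\epsilon}{g}\Big)^{\frac2{1+\theta}}\xi_{\pi_k}^2\ \ge\ \rho\sum_{i\in\C_k}\xi_i^2
\end{align}
for all $k$ and all real $\xi_i$, the sum being over ordered pairs. Let $\overline c$ be the largest $|c_{ij}|$ with $i,j$ in different clusters, or $0$ if $m=1$. We write $(\rho_1,\overline a)$ for $(\rho,\overline c)$ when $\theta=p$, and $(\rho_2,\overline b)$ when $\theta=q$. The left side of (\ref{form}) is the quadratic form of the matrix $\hat A_{kk}$ or $\hat B_{kk}$ of \cite{LC15}, so $\rho_1,\rho_2$ are the least eigenvalues used there. With $\overline r=\max_k(N-N_k)$, put
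\begin{align*}
\overline\alpha&=\alpha\,2^{\frac{p-1}2}\rho_1^{\frac{1+p}2},&\gamma_1&=\overline a^{\,p}\,\overline r\,(Nn)^{\frac{1-p}2}2^{\frac{1+p}2},\\
\overline\beta(X)&=\beta X^{\frac{1-q}2}2^{\frac{q-1}2}\rho_2^{\frac{1+q}2},&\gamma_2&=\overline b^{\,q}\,\overline r\,2^{\frac{1+q}2}.
\end{align*}
Here $X>0$ is a counting constant. The value used in \cite{LC15} and the value used below are, respectively,
\begin{align*}
\overline N=n\sum_{k=1}^m\Big(\frac{N_k(N_k-1)}2+1\Big),\qquad L=n(M^2-M+1).
\end{align*}

\begin{theorem}\label{main}
Let $m\ge1$, let $A,B$ be of class $A4$, and let (\ref{quad}) hold. If
\begin{align*}
\eta_1=\overline\alpha-\gamma_1-2\delta>0,\qquad
\eta_2=\overline\beta(L)-M^{\frac{q-1}2}\gamma_2-2\delta>0,
\end{align*}
then (\ref{net}) achieves fixed-time cluster synchronization with settling time
\begin{align}\label{time}
T=\frac2{\eta_1(1-p)}+\frac2{\eta_2(q-1)}.
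\end{align}
\end{theorem}

\begin{IEEEproof}
Along a solution, let
\begin{align*}
V_k=\frac M{2N_k}\sum_{i\in\C_k}\|e_i\|^2,\qquad V=\max_kV_k,\qquad w=\sqrt{2V/M}.
\end{align*}
Thus $w$ is the largest root-mean-square error of a cluster. The function $V$ is locally Lipschitz, hence differentiable almost everywhere. Fix a time $t>0$ of differentiability and an index $k$ with $V_k(t)=V(t)$. Since $V-V_k$ has a minimum at $t$, we have $\dot V=\dot V_k$ there. The choice of $k$ and the Cauchy--Schwarz inequality give
\begin{align}\label{worst}
\sum_{i\in\C_k}\|e_i\|^2=N_kw^2,\qquad\sum_{j\in\C_h}\|e_j\|\le N_hw\quad\text{for every }h.
\end{align}

\emph{Inside the cluster.} Stack the vectors $c_{ij}^{1/(1+\theta)}(e_i-e_j)$, for $i\ne j$ in $\C_k$, and $(2\epsilon/g)^{1/(1+\theta)}e_{\pi_k}$ into one vector $z$ of length $d=n(N_k^2-N_k+1)$. Applying (\ref{form}) to each coordinate gives $\|z\|^2\ge\rho N_kw^2$. Pair the terms $(i,j)$ and $(j,i)$, and use Lemma \ref{pow} with $\tau=(1+\theta)/2$:
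\begin{align}\label{in}
\sum_{i\in\C_k}e_i^Tu_{i,\theta}=-\frac g2\sum_{\nu=1}^d|z_\nu|^{1+\theta}
\le-\frac g2\min\{1,d^{\frac{1-\theta}2}\}(\rho N_kw^2)^{\frac{1+\theta}2}.
\end{align}

\emph{Between clusters.} Lemma \ref{pow} with $\tau=\theta$ gives $\|\sig^\theta(y)\|\le\max\{1,n^{(1-\theta)/2}\}\|y\|^\theta$ for $y\in R^n$. Therefore, by (\ref{worst}),
\begin{align}\label{out}
\sum_{i\in\C_k}e_i^Tv_{i,\theta}\le N_kw\cdot\max\{1,n^{\frac{1-\theta}2}\}\sum_{h\ne k}(\overline cN_hw)^\theta.
\end{align}

\emph{The constants.} Multiply (\ref{in}) and (\ref{out}) by $M/N_k$ and use $Mw^2=2V$. By (\ref{quad}) and (\ref{err}),
\begin{align*}
\dot V\le2\delta V-\kappa_p(2V)^{\frac{1+p}2}-\kappa_q(2V)^{\frac{1+q}2},
\end{align*}
where
\begin{align*}
\kappa_p&=\frac\alpha2\rho_1^{\frac{1+p}2}\Big(\frac M{N_k}\Big)^{\frac{1-p}2}-\overline a^{\,p}(nM)^{\frac{1-p}2}\sum_{h\ne k}N_h^p,\\
\kappa_q&=\frac\beta2\rho_2^{\frac{1+q}2}\Big(\frac{Md}{N_k}\Big)^{\frac{1-q}2}-\overline b^{\,q}M^{\frac{1-q}2}\sum_{h\ne k}N_h^q.
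\end{align*}
From $N_k\le M\le N$ and $N_h^p\le N_h$ we get $2^{(1+p)/2}\kappa_p\ge\eta_1+2\delta$. From $Md/N_k=nM(N_k-1+1/N_k)\le L$ and $N_h^q\le M^{q-1}N_h$ we get $2^{(1+q)/2}\kappa_q\ge\eta_2+2\delta$. Since $V\le V^{(1+p)/2}+V^{(1+q)/2}$, it follows that almost everywhere
\begin{align*}
\dot V\le-\mu(V),\qquad\mu(v)=\eta_1v^{\frac{1+p}2}+\eta_2v^{\frac{1+q}2}.
\end{align*}

\emph{Integration.} The function $V$ is nonincreasing, so the solution extends to $[0,\infty)$. If $V(T)>0$, then $V>0$ on $[0,T]$, and
\begin{align*}
T\le\int_{V(T)}^{V(0)}\frac{dv}{\mu(v)}<\int_0^1\frac{dv}{\eta_1v^{(1+p)/2}}+\int_1^\infty\frac{dv}{\eta_2v^{(1+q)/2}}=T,
\end{align*}
a contradiction. Hence $V(t)=0$ for all $t\ge T$.
\end{IEEEproof}

\begin{remark}\label{slips}
Two estimates in \cite{LC15} are incorrect. Inequality (43) there applies the power-mean inequality as if the sum had $\overline N$ terms. The sum runs over ordered pairs and has $N^\sharp=n\sum_k(N_k^2-N_k+1)$ terms. The estimate of $\tilde V_5$ there uses $|\sum_{j\in\C_h}y_j|^q\le\sum_{j\in\C_h}|y_j|^q$, which lacks a factor $N_h^{q-1}$.

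Restoring both factors gives (\ref{time}) with $\overline\beta(N^\sharp)-M^{q-1}\gamma_2-2\delta$ in place of $\eta_2$. Since $L\le N^\sharp$, this number is at most $\eta_2$. So Theorem \ref{main} implies the repaired result, with a settling time that is never larger.
\end{remark}

\begin{remark}
The proof does not use the symmetry of the off-diagonal blocks, so the links between clusters may be directed. For $f=0$ one can take $\delta=0$, which gives fixed-time cluster consensus.
\end{remark}

To compare with the printed theorem, let $S(X)$ denote the following statement about (\ref{net}):
\begin{quote}
If $\overline\alpha-\gamma_1-2\delta>0$ and $\overline\beta(X)-\gamma_2-2\delta>0$, then fixed-time cluster synchronization is achieved with settling time
\begin{align*}
\frac2{(\overline\alpha-\gamma_1-2\delta)(1-p)}+\frac2{(\overline\beta(X)-\gamma_2-2\delta)(q-1)}.
\end{align*}
\end{quote}
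Theorem 1 of \cite{LC15} is exactly $S(\overline N)$.

\begin{corollary}\label{one}
Let $A,B$ be of class $A4$ and let (\ref{quad}) hold. Then $S(X)$ is true for every $X\ge ML$, and in particular for $X=nM^3$. If $\overline b=0$, it is true for every $X\ge L$.
\end{corollary}
\begin{IEEEproof}
Assume the conditions of $S(X)$. If $X\ge ML$, then $\overline\beta(L)\ge M^{(q-1)/2}\overline\beta(X)$, so
\begin{align*}
\eta_2+2\delta\ge M^{\frac{q-1}2}(\overline\beta(X)-\gamma_2)\ge\overline\beta(X)-\gamma_2.
\end{align*}
If $\overline b=0$ and $X\ge L$, then $\eta_2+2\delta=\overline\beta(L)\ge\overline\beta(X)$ and $\gamma_2=0$. In both cases Theorem \ref{main} applies.
\end{IEEEproof}

\begin{remark}
The printed theorem therefore holds unchanged when $\overline N\ge ML$, for instance when there are at least $2M$ clusters of size $M$. It also holds unchanged when $\overline b=0$ and at least two clusters have size $M$, because then $\overline N\ge L$.
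\end{remark}

\subsection{Complete synchronization with $m=1$}
With one cluster, $\gamma_1=\gamma_2=0$ and $M=N$, so Theorem \ref{main} reads as follows.

\begin{corollary}\label{comp}
Let $m=1$, let $A,B$ be of class $A4$, and let (\ref{quad}) hold. Then $S(L)$ is true, with $L=n(N^2-N+1)$.
\end{corollary}

For $N=1$ we have $L=\overline N=n$, $\overline\alpha=\epsilon_12^{(1+p)/2}$ and $\overline\beta(L)=\epsilon_2n^{(1-q)/2}2^{(1+q)/2}$. This is the master-slave result \cite[Theorem 3]{LC15} with its original constants.

\begin{remark}\label{gap}
For $m=1$ and $N\ge2$ we have $\overline N<L<2\overline N$. Corollary \ref{comp} is thus weaker than the printed statement \cite[Theorem 2]{LC15}, which we neither prove nor refute.

The argument in \cite{LC15} does not establish that statement, because its inequality (43) is false. Take $N=2$, $n=1$, $q=3$, $\beta=1$, $b_{12}=9$ and $\epsilon_2=128$, so that $\overline N=2$. The form (\ref{form}) is $6(\xi_1-\xi_2)^2+16\xi_1^2$, and $\rho_2=4$. At $e=(1,3)^T$ we have $-\sum_ie_iu_{i,q}=272$, whereas (43) asserts that this is at least $\overline\beta(2)(\|e\|^2/2)^2=400$.
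\end{remark}

\section{Numerical examples}\label{exa}
Both examples come from one family and can be checked by hand. Let $f=0$, with two distinct constant targets. Each of the two clusters has $I$ inner nodes, one of them pinned, and an even number $J$ of outer nodes. Inside a cluster, $a_{ij}=b_{ij}$ equals $1$ between an inner and an outer node, $K>0$ between two inner nodes, and $0$ between two outer nodes. The diagonal entries make the row sums zero.

Let $\sigma\in R^{I+J}$ be $0$ on the inner nodes, $1$ on half of the outer nodes and $-1$ on the other half. Take the off-diagonal blocks
\begin{align*}
A_{12}=A_{21}=0,\qquad B_{12}=B_{21}=\sigma\sigma^T.
\end{align*}
Then $A$ and $B$ are of class $A4$, with $\gamma_1=0$, $\overline b=1$ and $\overline r=M=I+J$.

Substitute $e_i=\sigma_iy\,(1,\cdots,1)^T$ in both clusters. The inputs to each inner node cancel, and (\ref{err}) reduces to
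\begin{align}\label{line}
\dot y=-\alpha I\,\sig^p(y)+(J^q-\beta I)\,\sig^q(y).
\end{align}
If $\beta I<J^q$, this equation has a positive equilibrium, and solutions that start above it blow up in finite time. The network then fails to synchronize. These solutions are unique in forward time: the terms with exponent $p$ form the negative gradient of a convex function, and the others are locally Lipschitz.

\begin{example}[The printed theorem is false]
Take $I=1$ and $J=4$, so the network consists of two stars with five nodes each. Let
\begin{align*}
n=1,\quad p=\tfrac12,\quad q=3,\quad\alpha=1,\quad\beta=63,\quad\epsilon_1=32,\quad\epsilon_2=2^{15}\beta,\quad\delta=0.1.
\end{align*}
For both layers, the left side of (\ref{form}) is
\begin{align*}
2\sum_{j=2}^5(\xi_j-\xi_1)^2+256\xi_1^2=104\xi_1^2+1.9\sum_{j=2}^5\xi_j^2+0.1\sum_{j=2}^5(\xi_j-20\xi_1)^2,
\end{align*}
so $\rho_1=\rho_2\ge1.9$. Moreover $\overline N=22$ and $\gamma_2=20$. Hence
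\begin{align*}
\overline\alpha-\gamma_1-2\delta>1-0.2>0,\qquad
\overline\beta(\overline N)-\gamma_2-2\delta\ge\frac{63\cdot1.9^2}{11}-20.2>0.4.
\end{align*}
All hypotheses of \cite[Theorem 1]{LC15} hold. But (\ref{line}) is $\dot y=y^3-\sqrt y$ for $y>0$, and the error with $y\equiv1$ never decays.
\end{example}

\begin{example}[The powers of $M$ are necessary]
Fix any $n$ and any $0<p<1<q$. Take $I=J$, so that $M=2J$, and let $\alpha=\epsilon_1=1$ and $\beta=J^{q-1}/2$. Then $\beta I<J^q$, so the network does not synchronize.

Since $(\xi_j-\xi_i)^2\ge\xi_j^2/2-\xi_i^2$, the inner--outer pairs contribute at least
\begin{align*}
J\sum_{\mathrm{outer}}\xi_j^2-2J\sum_{\mathrm{inner}}\xi_i^2
\end{align*}
to (\ref{form}). For $\theta=q$, the remaining terms are at least $3J\sum_{\mathrm{inner}}\xi_i^2$ once $K$ and $\epsilon_2$ are large enough. Then $\rho_2\ge J$, and so
\begin{align}\label{ratio}
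\frac{\overline\beta(X)}{\gamma_2}\ge\frac18\Big(\frac{M^3}{8X}\Big)^{\frac{q-1}2}.
\end{align}
Also $\rho_1>0$, because each cluster is connected and pinned, and $\delta>0$ may be taken as small as we like. Hence $S(X)$ is false for this network and small $\delta$ whenever
\begin{align*}
X<8^{-\frac{q+1}{q-1}}M^3.
\end{align*}

Thus the exponent $3$ in Corollary \ref{one} cannot be lowered. Here $\overline N\le nM^2$, so the printed theorem fails for every $n$, $p$ and $q$ once $M$ is large. Finally, (\ref{ratio}) with $X=L\le nM^2$ gives $\overline\beta(L)/\gamma_2\ge\frac18(M/(8n))^{(q-1)/2}$. So the factor $M^{(q-1)/2}$ in Theorem \ref{main} cannot be replaced by a lower power of $M$.
\end{example}

\section{Conclusion}\label{con}
Following the cluster with the largest mean-square error reduces the analysis of the protocol of \cite{LC15} to one estimate inside that cluster and one estimate of its inputs. This proves a corrected form of the fixed-time criterion, under the original structural assumptions and with the original form of the settling time. The examples show that a correction is unavoidable and that ours has the right power of the largest cluster size.

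Two questions remain: 1) whether $S(\overline N)$ holds when $\overline b=0$ and $\overline N<L$, in particular for a single cluster with at least two nodes; 2) what the best constant in front of $M^3$ is, as a function of $n$, $p$ and $q$.

\end{document}
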